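\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Exact Gaussian DP from Mini-Batches: $\tilde\Theta(\sqrt T)$ Epochs for $T$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy of DP-SGD with $T$ rounds, $k$ epochs and a large noise multiplier $\sigma$ is commonly summarized by the Gaussian DP parameter $\mu=k/(\sigma\sqrt T)$. This is the parameter of full-batch training with the same noise on the averaged gradient. For DP-SGD it is only an approximation, and in high dimension the known ways to turn it into a guarantee use $\Omega(T)$ epochs. We show that $\tilde O(\sqrt T)$ epochs suffice, in every dimension and for every loss function. Our algorithm computes only mini-batch gradients and sends each update as soon as it is computed. A polynomial-time version is $3\mu$-Gaussian DP, with no failure probability in the privacy guarantee. For constant $\mu$, a more expensive data-independent preprocessing step improves $3\mu$ to $(1+o(1))\mu$. We also prove that in high dimension every algorithm with this accuracy and privacy needs $\Omega(\sqrt T)$ epochs. An algorithm that repeats one procedure independently in each round needs $\Omega(T)$ epochs, whatever sampling and noise it uses.
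\end{abstract}

\section{Introduction}

DP-SGD \cite{abadi} trains a model from clipped mini-batch gradients with added Gaussian noise. Van Dijk et al.\ \cite{proactive} ask for a closed formula with which a client can plan its privacy, its noise, its number of rounds $T$ and its number of epochs $k$ before training starts. They derive one from the moment accountant, for one pair $(\epsilon,\delta)$ at a time. They leave open the problem of finding Gaussian DP (GDP) guarantees that hold for concrete $T$ and $N$, where $N$ is the data set size, in place of the central limit theorem of \cite{drs}.

Such a guarantee would be well suited to planning. A single GDP parameter gives a bound for every $\delta$ and every group size \cite{drs}. It implies zero-concentrated DP (zCDP) \cite{zcdp}, and it composes without loss even when later training phases are chosen adaptively \cite{st,kth}. The difficulty is that GDP and zCDP are not amplified by subsampling \cite{drs,tcdp}. One therefore either weakens the definition or pays for full batches. We show that neither is necessary.

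\begin{itemize}
\item We give a variant of DP-SGD that is $3\mu$-GDP, where
\begin{equation}\label{eq:mu}
\mu=\frac{k}{\sigma\sqrt T}\le 1,
\end{equation}
once $k$ exceeds $\sqrt T$ by a logarithmic factor. It runs in polynomial time, and its guarantee does not depend on the dimension. With high probability it sends exactly the updates that DP-SGD would send.
\item With a stronger test of the batch schedule, the factor $3$ becomes arbitrarily close to $1$. For constant $\mu$, therefore, $\tilde O(\sqrt T)$ epochs attain the privacy guarantee of $T$ full-batch epochs with asymptotically the same noise (Theorem \ref{thm:main}).
\item In high dimension $\Omega(\sqrt T)$ epochs are necessary for every algorithm, and $\Omega(T)$ epochs are necessary for every memoryless algorithm (Theorem \ref{thm:lower} and Corollary \ref{cor:epochs}). In particular, no change to the per-round noise of Poisson-sampled DP-SGD achieves our result.
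\end{itemize}

\noindent{\bf Outline:} Section \ref{sec:back} gives the background. Section \ref{sec:main} presents the algorithm, the theorems and their use in planning. Section \ref{sec:related} discusses earlier work. The privacy proofs are in Appendix \ref{app:priv} and the tightness proofs are in Appendix \ref{app:lower}.

\section{Gaussian DP and DP-SGD}\label{sec:back}

\subsection{Gaussian Differential Privacy}

Two data sets are adjacent if one is obtained from the other by inserting a record. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{definition}[\cite{drs}]
A pair of distributions $(P,Q)$ is $\mu$-GDP if $Q(E)\le\Phi(\Phi^{-1}(P(E))+\mu)$ for every event $E$. A mechanism is $\mu$-GDP if its output distributions on any two adjacent data sets form such a pair.
\end{definition}

Taking complements shows that the condition is symmetric in $P$ and $Q$. It is preserved by post-processing, and data sets at distance $j$ give a $j\mu$-GDP pair. A $\mu$-GDP mechanism is $\mu^2/2$-zCDP. It is also $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$, where
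\begin{equation}\label{eq:delta}
\delta(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^{\epsilon}\,\Phi(-\epsilon/\mu-\mu/2).
\end{equation}

\subsection{DP-SGD}

A client holds a data set $D$ of at most $N$ records. In round $t$ the server chooses a model $w_t\in\mathbb R^d$, in any way it likes, from the earlier messages. Let $g_t(i)$ be the clipped gradient of record $i$ at $w_t$, normalized so that $\|g_t(i)\|\le1$. We assume nothing else about the loss. The output that must be private is the \emph{transcript}, the sequence of all messages sent by the client.

Write $T=kb$ and divide the rounds into $k$ epochs of $b$ consecutive rounds. A \emph{schedule} is a subset of $[T]$ with one round in each epoch. In \emph{plain DP-SGD} every record $i$ draws an independent uniform schedule $A_i$, which is random allocation \cite{fs,bins}. In round $t$ the client sends
\[
U_t=\sum_{i:\,t\in A_i}g_t(i)+n_t,\qquad n_t\sim\mathcal N(0,\sigma^2I).
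\]
The vector $bU_t$ estimates the full gradient sum, with added noise of scale $b\sigma=\sqrt T/\mu$. Full-batch training with noise of this scale is exactly $\mu$-GDP.

Plain DP-SGD is much worse than $\mu$-GDP. Give one record a constant unit gradient and all others gradient zero. Fix a schedule, and test whether the sum of the updates in its rounds exceeds $x$ standard deviations in that direction. This has probability $\Phi(-x)$ without the record and at least $b^{-k}\Phi(-x+\sqrt k/\sigma)$ with it. Letting $x\to\infty$ shows that the true parameter is $\sqrt k/\sigma=\sqrt b\,\mu$, as if the schedules were public. For Poisson sampling the same argument gives $b\mu$.

\section{Audited DP-SGD}\label{sec:main}

This gap raises three questions. [Q1] Can an algorithm that sees only mini-batch gradients have a true GDP parameter close to (\ref{eq:mu})? [Q2] How many epochs does that take? [Q3] How should a client choose its parameters? We answer them in order.

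\subsection{Main Contribution: An Exact Guarantee}

Fix $0<\eta\le1/20$ and $0<\gamma\le1$, and put
\[
\kappa=\frac kb=\sigma^2\mu^2,\qquad \tau=\eta\sigma^2,\qquad L=\ln\frac{4NT}{\gamma\mu},\qquad p=e^{-L}.
\]
Two random schedules share $\kappa$ rounds on average. Before training, the client applies one of two tests to its secret schedules. Each test comes with parameters $r$ and $m$.

\begin{description}
\item[Pair test] ($r=3\kappa/2$, $m=\infty$). Require $|A_i\cap A_{i'}|\le r$ for all $i\ne i'$.
\item[Set test] ($r=\eta^3\kappa$, $m=\lceil\eta^2k\rceil$). Require, for all $J\subseteq D$ and $\Theta\subseteq[T]$,
\begin{equation}\label{eq:set}
\sum_{i\in J}|A_i\cap\Theta|\le(1+\eta)\frac{|J||\Theta|}{b}+r\,(|J|+|\Theta|).
\end{equation}
\end{description}

During training the client keeps a score $S_i$ for each record. The score grows when the noise is unusually well aligned with the gradient of that record. The scores determine a penalty
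\begin{equation}\label{eq:pen}
\Pi(S)=\frac1{\sigma^2}\max_{J\subseteq D,\ |J|\le m}\Big\{\sum_{i\in J}S_i-r\binom{|J|}2\Big\},
\end{equation}
which can be computed by sorting. Algorithm \ref{alg} halts when the penalty passes a secret threshold. We call this step the \emph{audit}. The server sees in which round the client halts, but not why.

\begin{algorithm}[ht]
\caption{Audited DP-SGD}\label{alg}
\begin{algorithmic}[1]
\State Independently for each $i\in D$, set $A_i=\emptyset$ with probability $p$; otherwise draw a uniform schedule $A_i$.
\State If the sets $A_i$ fail the test, halt.
\State Draw $X$ from the exponential distribution with mean $1$. Set all $S_i=0$.
\For{$t=1,\dots,T$}
\State With probability $p$, halt.\label{line:coin}
\State Receive $w_t$, compute $g_t(i)$ for all $i$ with $t\in A_i$, and draw $n_t\sim\mathcal N(0,\sigma^2I)$.
\State For these $i$, set $S_i\leftarrow S_i+(\langle n_t,g_t(i)\rangle-\tau)_+$.
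\State If $\Pi(S)>X$, halt.
\State Send $U_t=\sum_{i:\,t\in A_i}g_t(i)+n_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $N,T\ge2$, let $\mu=k/(\sigma\sqrt T)\le1$, and suppose that
\begin{equation}\label{eq:k}
k\ge8\eta^{-3}L\sqrt T .
\end{equation}
The following hold for every dimension, loss function and server.
\begin{enumerate}
\item[(a)] With the pair test, Algorithm \ref{alg} is $3\mu$-GDP.
\item[(b)] With the set test, and if also $k\ge8\eta^{-3}\mu^{-1}L\sqrt T$, it is $(1+7\eta)\mu$-GDP.
\end{enumerate}
In both cases it computes at most $kN$ gradients, and it can be coupled with plain DP-SGD so that the transcripts agree with probability at least $1-\gamma$.
\end{theorem}

By the coupling, every utility guarantee for plain DP-SGD carries over with additional failure probability $\gamma$. The pair test takes time $O(N^2k)$. We do not know how to run the set test in polynomial time, but it uses neither gradients nor the contents of the records.

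The idea is as follows. The large privacy losses of plain DP-SGD occur when the noise points along the gradient of a record in many of its rounds. Continuing only with probability $e^{-S_i/\sigma^2}$ cancels that loss for record $i$. This creates a new leak, however. Inserting a record changes the noise that explains a given transcript, and so changes the scores of all records that share a batch with it. The quadratic term in (\ref{eq:pen}) makes it very unlikely that many of these scores count. The schedule test ensures that those which do count cannot all change in many rounds. The two coins of probability $p$ bound the likelihood ratio from below and protect the halting time.

\subsection{Main Contribution: Tightness}

Consider any algorithm that accesses a list of $N$ records by computing gradients. It may sample adaptively, keep state, correlate its noise and be biased. Call it \emph{$\alpha$-accurate} if, for every loss, data set and sequence of models, its output $\hat g_t$ in each round satisfies
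\[
\E\Big\|\hat g_t-\frac1N\sum_ig_t(i)\Big\|^2\le\alpha^2 .
\]
Call it \emph{memoryless} if every round applies the same procedure, with fresh coins, to the gradients of that round. DP-SGD with Poisson sampling or independent fixed-size batches is memoryless, for any distribution of the per-round noise, including one that depends on the batch.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\mu\le1$, $\alpha\le1/8$ and $N\ge\alpha^{-2}$. Suppose that an $\alpha$-accurate $\mu$-GDP algorithm computes at most $K$ gradients in expectation on every input.
\begin{enumerate}
\item[(a)] If $c\,\alpha\mu\sqrt d\ge\ln N$, then $K\ge c\,T\sqrt d/(\alpha\mu)$.
\item[(b)] If the algorithm is memoryless and $c\,\alpha\mu\sqrt d\ge\sqrt T\ln N$, then $K\ge c\,T^{3/2}\sqrt d/(\alpha\mu)$.
\end{enumerate}
\end{theorem}

Full-batch training with $\mu$-GDP is $\alpha$-accurate once $N\ge\sqrt{dT}/(\alpha\mu)$. At this data set size the two theorems determine the cost.

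\begin{corollary}\label{cor:epochs}
Let $N=\lceil9\sqrt{dT}/(\alpha\mu)\rceil$. Under the conditions of Theorem \ref{thm:lower}(a), the least number of epochs $K/N$ of an $\alpha$-accurate $\mu$-GDP algorithm lies between $\Omega(\sqrt T)$ and $O(\sqrt T\ln N)$. Under the conditions of Theorem \ref{thm:lower}(b), the least number for a memoryless algorithm is $\Theta(T)$.
\end{corollary}

\subsection{Planning with One Parameter}

A client first solves (\ref{eq:delta}) for the parameter $\mu_\star$ that meets its $(\epsilon,\delta)$ target; we assume $\mu_\star\le1$. It sets $\mu=\mu_\star/3$ for the pair test, or $\mu=\mu_\star/(1+7\eta)$ for the set test. Next it chooses $T$ as it would for full-batch training, since the noise on the averaged gradient has scale $\sqrt T/(\mu N)$ for every $k$. Finally it takes the least $k$ that Theorem \ref{thm:main} allows and sets $\sigma=k/(\mu\sqrt T)$.

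If the model turns out to be too inaccurate, the client may run further phases with new parameters, as proposed in \cite{proactive}. It only has to keep the sum of the squared GDP parameters within a fixed budget \cite{st,kth}.

\section{Related Work}\label{sec:related}

The closest earlier work is that of Bun, Dwork, Rothblum and Steinke \cite{tcdp}. They introduce truncated CDP, which bounds R\'enyi divergences only up to a finite order, and prove that it is amplified by subsampling. The moment bounds of \cite{abadi,proactive} have a similar restriction on the order. Theorem \ref{thm:main} has none. GDP statements about subsampled training have been limits \cite{drs,bu} or approximations with an error term \cite{gomez}. Random allocation is analysed in \cite{fs,bins,do}, with closed-form bounds in \cite{ve,ev}. These works keep the Gaussian noise, so the obstruction of Section \ref{sec:back} applies to their algorithms.

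An exact guarantee can also be reached through pure DP, either by subsampling a pure DP mechanism or by purifying an approximate one \cite{purify}. Both routes have a cost that grows with the dimension. To our knowledge, no earlier dimension-free method released $T$ gradients with exact GDP or zCDP, at the full-batch noise level, in $o(T)$ epochs. Menart and Nikolov \cite{mn} prove lower bounds on gradient computations when each oracle reply is private. Theorem \ref{thm:lower} constrains only the whole transcript. Its proof is a packing argument in the style of \cite{ht,zcdp}.

Several of our ingredients are known. The random halting threshold comes from propose-test-release and the sparse vector technique \cite{dl,svt}. Per-record and realization-level filters appear in \cite{fz,tvc,modi}. A family that passes the pair test is a design in the sense of Nisan and Wigderson \cite{nw}, and (\ref{eq:set}) is an expansion property. Lemma \ref{lem:lip} is a close relative of a theorem of Gopi, Lee and Liu \cite{gll}. What is new is the use of the design to control the sensitivity of an audit that spans all rounds.

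\section{Conclusion}

Exact Gaussian DP is compatible with mini-batch training. In high dimension it costs $\tilde\Theta(\sqrt T)$ epochs for $T$ rounds, and memoryless algorithms cannot attain this cost. Our constants are large, so the result settles the order of the cost and is not yet a practical recommendation. It remains open whether the logarithm in (\ref{eq:k}) is needed, and whether the factor $1+o(1)$ can be reached in polynomial time.

\appendix

\section{Privacy Proofs}\label{app:priv}

We bound the likelihood ratio pointwise in Section \ref{app:point} and bound all its moments in Section \ref{app:mom}. This controls very unlikely events. Section \ref{app:bulk} treats the other events, and Section \ref{app:glue} combines the two bounds.

\subsection{Notation and Tools}

Fix $D$ and $D'=D\cup\{\xi\}$, both of size at most $N$. The map $y\mapsto\Phi(\Phi^{-1}(y)+\mu)$ is concave, so we may also fix the coins of the server. The gradients in round $t$ are then functions of the earlier messages. We reveal $\omega=(A_i)_{i\in D}$ to the adversary. Let $P$ and $Q$ be the laws of $(\omega,\text{transcript})$ on $D$ and on $D'$.

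If $A_\xi=\emptyset$, then $\xi$ affects neither the test, the penalty nor the messages. Hence
\begin{equation}\label{eq:add}
Q\ge pP .
\end{equation}
If $\omega$ fails the test, then so does every extension of $\omega$, and the transcript is empty on both data sets.

Put $x_0=8L/(\eta\mu)$. We have $L\ge\ln16$, and (\ref{eq:k}) gives
\begin{equation}\label{eq:big}
k\ge\kappa\ge64L^2\eta^{-6},\qquad \sigma^2\ge\kappa,\qquad \eta^2\sigma\ge x_0 .
\end{equation}
Whenever the set test is used we assume the hypothesis of part (b), which says $\eta^4\kappa\ge x_0^2$.

We use three standard facts (see \cite{blm} for the last two).
\begin{itemize}
\item[(F1)] The ratio $\phi(t)/\Phi(t)$ is decreasing and at least $-t$. Also $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$, and $\Phi(-x)\ge e^{-(x+1)^2/2}$ for $x\ge2$.
\item[(F2)] A sum of independent indicators with mean at most $M$ exceeds $(1+\theta)M+a$ with probability at most $(1+\theta)^{-a}$, for all $\theta,a>0$. This is the Chernoff bound with parameter $\ln(1+\theta)$.
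\item[(F3)] Let $F$ be an $\ell$-Lipschitz function of a standard Gaussian vector and let $s\ge0$. Then $\E e^{sF}\le e^{s\E F+s^2\ell^2/2}$. By Gaussian isoperimetry, $\Pr[F\le y]\ge\Phi(x)$ implies $\Pr[F\le y+\ell s]\ge\Phi(x+s)$.
\end{itemize}

\begin{lemma}\label{lem:lip}
Let $P_0=\mathcal N(0,I)$ and $dQ_0=e^F\,dP_0$, where $Q_0$ is a probability measure and $F$ is $\ell$-Lipschitz. Then $(P_0,Q_0)$ is $\ell$-GDP.
\end{lemma}
\begin{proof}
Let $q(x)$ be the quantile of $F$ under $P_0$ at level $\Phi(x)$. By (F3), $q(x)-\ell x$ is nonincreasing. So the ratio of the probability density $e^{q(x)}\phi(x)$ to $\phi(x-\ell)$ is nonincreasing, and the first density has smaller upper tails than the second. If $P_0(E)=\Phi(-x)$, the Neyman--Pearson lemma gives $Q_0(E)\le\int_x^\infty e^{q}\phi\le\Phi(-x+\ell)$.
\end{proof}

\subsection{A Pointwise Bound on the Privacy Loss}\label{app:point}

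Fix an $\omega$ that passes the test. Let $f_t(U_1,\dots,U_t)$ be the sub-probability density, on $D$ and given $\omega$, of sending at least $t$ messages with these values. Define $f'_t$ in the same way on $D'$, and put $f_0=f'_0=1$.

The following quantities are functions of $\omega$ and the messages. Let $n_u=U_u-\sum_{i\in D:\,u\in A_i}g_u(i)$ be the noise that explains round $u$ on $D$. Let $S_i$ and $\Pi_t$ be the resulting scores and penalty after round $t$. Scores never decrease, so
\begin{equation}\label{eq:ft}
f_t=(1-p)^t\,e^{-\Pi_t}\prod_{u\le t}\phi_\sigma(n_u),
\end{equation}
where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

Let $J$ attain the maximum in (\ref{eq:pen}), and put $j=|J|$. Deleting an element of $J$ does not increase the objective, so $S_i\ge r(j-1)$ for $i\in J$. Therefore
\begin{equation}\label{eq:depth}
\Pi_t\ge\frac{r\,j(j-1)}{2\sigma^2}.
\end{equation}
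Let $G_u$ be the largest value of $\langle n_u,g_u(i)\rangle/\sigma$ among the $i\in D$ with $u\in A_i$, or $0$ if there is no such $i$. Call round $u$ \emph{hot} if $G_u>\eta\sigma$. Scores on $D$ grow only in hot rounds. Write $g_u=g_u(\xi)$ and define
\[
Y_u=\exp\Big(\frac{\min\{\langle n_u,g_u\rangle-\|g_u\|^2/2,\ \tau+1/2\}}{\sigma^2}\Big)-1,
\qquad
V_u=\begin{cases}(1+4\eta)G_u/\sigma&\text{if $u$ is hot,}\\ Y_u&\text{otherwise.}\end{cases}
\]
Below, all sums and products over rounds are restricted to $u\le t$.

\begin{lemma}\label{lem:point}
For either test,
\[
\ln\frac{f'_t}{f_t}\le\max\Big\{0,\ \frac{2rj}{\sigma^2}+\frac1b\sum_uV_u+\eta^{3/2}\mu\Big(\sum_{u\ \mathrm{hot}}G_u^2\Big)^{1/2}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose that $\xi$ has schedule $A$. On $D'$ the same messages are explained by the noise $n_u-\ind[u\in A]g_u$. Let $S'_i$ and $\Pi'$ be the resulting scores and penalty. Then
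\begin{equation}\label{eq:ratio}
\frac{f'_t}{f_t}=p+(1-p)\,\E_A\big[\ind[(\omega,A)\text{ passes}]\,e^{\Delta(A)}\big],
\qquad
\Delta(A)=\sum_{u\in A}\frac{\langle n_u,g_u\rangle-\|g_u\|^2/2}{\sigma^2}+\Pi_t-\Pi'.
\end{equation}

\emph{Change of the penalty.} Let $j_u=|\{i\in J:u\in A_i\}|$. These numbers do not depend on $A$. A term of $S_i$ can decrease only in a hot round of $A\cap A_i$, and then by at most $1$. So the scores in $J$ lose at most $\sum_{u\in A\text{ hot}}j_u$ in total.

If $j<m$, we bound $\Pi'$ from below by using $J\cup\{\xi\}$ in (\ref{eq:pen}). This increases the quadratic term by $rj$. If $j=m$, we instead replace the member of $J$ with the lowest score by $\xi$. That score is at most the average score in $J$, and hence at most
\[
W=\frac1m\sum_{u\text{ hot}}j_u(\sigma G_u-\tau).
\]
Put $W=0$ if $m=\infty$. In both cases
\[
\sigma^2(\Pi_t-\Pi')\le-S'_\xi+rj+W+\sum_{u\in A\text{ hot}}j_u .
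\]
Here $S'_\xi=\sum_{u\in A}(\langle n_u,g_u\rangle-\|g_u\|^2-\tau)_+$. Subtracting it caps each numerator in $\Delta(A)$ at $\tau+\|g_u\|^2/2$. Thus
\begin{equation}\label{eq:Delta}
\Delta(A)\le\sum_{u\in A}\ln(1+Y_u)+\frac1{\sigma^2}\Big(rj+W+\sum_{u\in A\text{ hot}}j_u\Big).
\end{equation}

\emph{Two elementary bounds.} A uniform schedule picks its rounds independently across epochs. So for any numbers $y_u\ge-1$,
\begin{equation}\label{eq:avg}
\E_A\prod_{u\in A}(1+y_u)\le\exp\Big(\frac1b\sum_uy_u\Big).
\end{equation}
Since $\sigma^{-2}\le\eta^2$, for $0\le h\le\frac32\eta^2\sigma^2$ we also have
\begin{equation}\label{eq:cap}
(1+Y_u)e^{h/\sigma^2}-1\le e^{\eta+2\eta^2}-1\le(1+4\eta)\eta .
\end{equation}

\emph{Pair test.} If $(\omega,A)$ passes, then $\sum_{u\in A}j_u\le\sum_{i\in J}|A\cap A_i|\le rj$. By (\ref{eq:Delta}) and (\ref{eq:avg}), the expectation in (\ref{eq:ratio}) is at most $\exp(2rj/\sigma^2+b^{-1}\sum_uY_u)$. By (\ref{eq:cap}), $Y_u\le V_u$.

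\emph{Set test.} Put $h=(1+\eta)m/b+r$ and $e_u=(j_u-h)_+$. Since $r\le\eta m/b$ and $m\le1.1\eta^2k$,
\[
h\le(1+2\eta)m/b\le\tfrac32\eta^2\sigma^2 .
\]
Applying (\ref{eq:set}) to $J$ and $\Theta=\{u:j_u>h\}$ gives $\sum_ue_u\le rj$. As $e_u\le j\le m$, it follows that $\sum_u(e_u/m)^2\le r$. Using $j_u\le h+e_u$ and Cauchy--Schwarz,
\[
\sum_{u\in A\text{ hot}}j_u\le rj+\sum_{u\in A\text{ hot}}h,
\qquad
\frac W{\sigma^2}\le\frac{1+2\eta}b\sum_{u\text{ hot}}\Big(\frac{G_u}\sigma-\eta\Big)+\frac{\sqrt r}\sigma\Big(\sum_{u\text{ hot}}G_u^2\Big)^{1/2}.
\]
Insert these in (\ref{eq:Delta}). Apply (\ref{eq:avg}) with $y_u=(1+Y_u)e^{h/\sigma^2}-1$ in hot rounds and $y_u=Y_u$ in the others. By (\ref{eq:cap}), in a hot round $y_u+(1+2\eta)(G_u/\sigma-\eta)\le V_u$. Finally, $\sqrt r/\sigma=\eta^{3/2}\mu$.
\end{proof}

\subsection{Moments of Every Order}\label{app:mom}

Put $\Lambda=2.8\mu$ for the pair test and $\Lambda=(1+6\eta)\mu$ for the set test.

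\begin{lemma}\label{lem:mom}
For all $\lambda\ge1$ we have $\E_P(dQ/dP)^\lambda\le\exp(3\lambda L+\lambda^2\Lambda^2/2)$. Consequently, if $P(E)=e^{-y^2/2}$ with $y\ge\Lambda$, then
\begin{equation}\label{eq:tail}
Q(E)\le P(E)\,e^{3L+\Lambda y}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\omega$. If it fails the test, the likelihood ratio is $1$. Otherwise, by line \ref{line:coin}, the $P$-density of a transcript of length exactly $t$ lies between $pf_t$ and $f_t$, and its $Q$-density is at most $f'_t$. Let $\E_0$ refer to the run on $D$ that never halts, in which the $n_u$ are independent $\mathcal N(0,\sigma^2I)$ vectors. By (\ref{eq:ft}),
\begin{equation}\label{eq:sumt}
\E_P(dQ/dP)^\lambda\le p^{-\lambda}\sum_{t=0}^T\E_0\big[e^{-\Pi_t}(f'_t/f_t)^\lambda\big].
\end{equation}
We bound the terms of Lemma \ref{lem:point}. By (\ref{eq:depth}) and $r/\sigma^2\le3/2$,
\begin{equation}\label{eq:quad}
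\frac{2\lambda rj}{\sigma^2}-\Pi_t\le\frac r{2\sigma^2}\Big(2\lambda+\frac12\Big)^2\le\frac{2r\lambda^2}{\sigma^2}+2\lambda .
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\lambda\eta^{3/2}\mu\Big(\sum_{u\text{ hot}}G_u^2\Big)^{1/2}\le\frac{\lambda^2\eta^2\mu^2}2+\frac\eta2\sum_{u\text{ hot}}G_u^2 .
\end{equation}
It remains to bound $\E_0\prod_uZ_u$, where $Z_u=\exp(\lambda V_u/b+\ind[u\text{ hot}]\,\eta G_u^2/2)$.

Condition on the rounds before $u$, which fixes all gradients in round $u$. Put $a=(1+4\eta)\lambda/(b\sigma)$. The variable $Y_u$ has mean at most $0$ and is a $(1+4\eta)/\sigma$-Lipschitz function of $n_u/\sigma$. By (F3), the event that $u$ is not hot contributes at most $e^{a^2/2}$ to the mean of $Z_u$.

If $u$ is hot, then $Z_u=\psi(G_u)$ with $\psi(x)=\ind[x>\eta\sigma]e^{ax+\eta x^2/2}$. This function is nondecreasing and vanishes for $x\le0$. Each of the at most $N$ variables whose maximum is $G_u$ is a centered normal of variance at most $1$. So, with $G\sim\mathcal N(0,1)$, the hot event contributes at most
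\[
N\,\E\psi(G)\le Ne^{-\eta^3\sigma^2/2}\,\E e^{aG+\eta G^2}
=\frac{Ne^{-\eta^3\sigma^2/2}}{\sqrt{1-2\eta}}\exp\Big(\frac{a^2}{2(1-2\eta)}\Big)
\le\frac1T\exp\Big(\frac{a^2}{2(1-2\eta)}\Big).
\]
The last step uses (\ref{eq:big}). Now $Ta^2=(1+4\eta)^2\lambda^2\mu^2$, and $(1+4\eta)^2/(1-2\eta)\le1+12\eta$ for $\eta\le1/20$. Multiplying over the rounds gives
\[
\E_0\prod_uZ_u\le e\cdot\exp\big((1+12\eta)\lambda^2\mu^2/2\big).
\]
Together with (\ref{eq:quad}) and (\ref{eq:amgm}), this bounds (\ref{eq:sumt}) by
\[
p^{-\lambda}(T+1)(1+e)\,e^{2\lambda}\exp\Big(\frac{\lambda^2\mu^2}2\Big[1+12\eta+\eta^2+\frac{4r}\kappa\Big]\Big).
\]
Each of $p^{-\lambda}$, $(T+1)(1+e)$ and $e^{2\lambda}$ is at most $e^{\lambda L}$. The bracket is at most $7.61\le2.8^2$ for the pair test, and at most $(1+6\eta)^2$ for the set test. This proves the moment bound.

H\"older's inequality now gives $Q(E)\le P(E)^{1-1/\lambda}e^{3L+\lambda\Lambda^2/2}$. Taking $\lambda=y/\Lambda$ yields (\ref{eq:tail}).
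\end{proof}

\subsection{Events of Moderate Probability}\label{app:bulk}

Put $\beta=e^{2L-x_0^2}$ and $\beta'=\eta\mu/80$.

\begin{lemma}\label{lem:bulk}
There is an $e^\eta\mu$-GDP pair $(\bar P,\bar Q)$ such that, for all events $E$,
\[
|P(E)-\bar P(E)|\le\beta,\qquad|Q(E)-\bar Q(E)|\le\beta+\beta'\bar Q(E).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: remove the audit and the set test.} The audit can halt a run only if some $\langle n_t,g_t(i)\rangle$ exceeds $\tau$. This has probability at most $NTe^{-\eta^2\sigma^2/2}\le NTe^{-x_0^2}$.

For fixed nonempty $J$ and $\Theta$, the left side of (\ref{eq:set}) is dominated by a sum of independent indicators with mean $|J||\Theta|/b$. By (F2), (\ref{eq:set}) fails with probability at most $e^{-\eta r(|J|+|\Theta|)/2}$, where $\eta r=\eta^4\kappa\ge x_0^2$. Summing over $J$ and $\Theta$, the set test fails with probability at most $4NTe^{-x_0^2}$.

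We delete the audit, and also the set test if it is used. This changes $P$ and $Q$ by at most $5NTe^{-x_0^2}$ in total variation. If the pair test is used we keep it, but until Step 4 we ignore the pairs that contain $\xi$.

\emph{Step 2: reduce to one coordinate per round.} Given $\omega$ and $\zeta\in\mathbb R^T$, generate the messages in order by
\[
U_u=\sum_{i\in D:\,u\in A_i}g_u(i)+\sigma\zeta_ug_u+\mathcal N\big(0,\sigma^2(I-g_ug_u^\top)\big),
\]
and apply line \ref{line:coin} and, where relevant, the pair test on $\omega$. If $\zeta\sim\mathcal N(0,I)$, this is the run on $D$, and also the run on $D'$ with $A_\xi=\emptyset$. If the coordinates in $A$ instead have law $\mathcal N(1/\sigma,1)$, it is the run on $D'$ with $A_\xi=A$.

\emph{Step 3: clip.} Let $[x]$ be $x$ clipped to the interval $[-\eta\sigma,\eta\sigma]$. Replace $\mathcal N(1/\sigma,1)$ by the law with density proportional to $e^{[x]/\sigma}\phi(x)$. The total variation distance between these laws is at most
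\[
e^{-1/(2\sigma^2)}\int|e^{[x]/\sigma}-e^{x/\sigma}|\,\phi(x)\,dx\le\Phi(-\eta\sigma+1/\sigma)+\Phi(-\eta\sigma)\le e^{-\eta^2\sigma^2/4}\le e^{-x_0^2}.
\]
There are $k$ such coordinates, so the total additive error is at most $6NTe^{-x_0^2}\le\beta$.

Let $\bar P$ and $\bar Q$ be the resulting laws of $(\omega,\text{transcript})$. For a uniform schedule $A$, the log density of $\zeta$ relative to $\mathcal N(0,I)$ is, up to a constant,
\[
F(\zeta)=\sum_{\text{epochs }B}\ \ln\sum_{u\in B}e^{[\zeta_u]/\sigma}.
\]
Given $\zeta$, the rounds of $A$ are independent across epochs, and round $u$ is chosen with some probability $\pi_u\le e^{2\eta}/b$. Almost everywhere $|\partial F/\partial\zeta_u|\le\pi_u/\sigma$. Since $\sum_u\pi_u=k$, we get $\|\nabla F\|^2\le e^{2\eta}k/(b\sigma^2)=e^{2\eta}\mu^2$, and Lemma \ref{lem:lip} applies. Mixing the second distribution of a GDP pair with the first preserves GDP, and so does post-processing. Hence $(\bar P,\bar Q)$ is $e^\eta\mu$-GDP.

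\emph{Step 4: restore the pairs that contain $\xi$.} This step concerns only the pair test on $D'$. Given $(\omega,\zeta)$ and $A_\xi\ne\emptyset$, each $|A_\xi\cap A_i|$ is a sum of independent indicators with mean at most $e^{2\eta}\kappa\le1.106\kappa$. By (F2) with $\theta=1/4$, one of them exceeds $3\kappa/2$ with probability at most $Ne^{-\kappa/40}$.

Restoring these pairs therefore moves at most this fraction of the mass of each outcome to the empty transcript with the same $\omega$. Given $\omega$, the empty transcript already has $\bar Q$-probability at least $p$. So the probability of $E$ changes by at most $p^{-1}Ne^{-\kappa/40}\bar Q(E)$, which is at most $\beta'\bar Q(E)$ by (\ref{eq:big}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:glue}

We show that $(P,Q)$ is $\bar\mu$-GDP for $\bar\mu=\Lambda+\eta\mu$. This gives both (a) and (b).

By (\ref{eq:add}) and Lemma \ref{lem:mom}, $P$ and $Q$ have the same null sets. Take an event with $0<P(E)<1$, and let $v_1\le v_2$ be the two numbers $\Phi^{-1}(P(E))$ and $\Phi^{-1}(Q(E))$. We must show $v_2-v_1\le\bar\mu$. Passing to the complement of $E$ if necessary, we may assume $v_1\le0$.

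\medskip\noindent{\bf Case $v_1\ge-x_0$:} For $-x_0\le t\le2-\eta\mu$, (F1) and $\phi(2)/\Phi(2)>1/20$ give
\[
\Phi(t+\eta\mu)-\Phi(t)\ge\eta\mu\max\{\phi(x_0),\Phi(t)/20\}\ge2\beta+2\beta'\Phi(t).
\]
Here we used $4\beta\le\eta\mu\,\phi(x_0)$, which follows from the definition of $x_0$. So within this range, each passage between $P$ and $\bar P$, or between $Q$ and $\bar Q$, turns an upper bound $\Phi(t)$ on the probability of $E$ into the upper bound $\Phi(t+\eta\mu)$. Two such passages and Lemma \ref{lem:bulk} yield
\[
v_2-v_1\le(e^\eta+2\eta)\mu\le\bar\mu .
\]

\noindent{\bf Case $v_1=-x<-x_0$:} If $P(E)=\Phi(-x)$, then by (F1) we can apply (\ref{eq:tail}) with some $y\in[x,x+1]$. If instead $Q(E)=\Phi(-x)$, we apply (\ref{eq:add}). Either way,
\[
\ln\frac{\Phi(v_2)}{\Phi(v_1)}\le3L+\Lambda(x+1).
\]
Suppose that $v_2-v_1>\bar\mu$. Since $(\ln\Phi)'(t)\ge-t$, the left side is at least $\bar\mu(x-\bar\mu)$. This gives
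\[
\eta\mu x\le3L+\Lambda+\bar\mu^2\le3L+11\le8L,
\]
which contradicts $x>x_0$.

\medskip\noindent{\bf Cost and coupling:} Each record is used in at most $k$ rounds. With the same schedules and noise, the run differs from plain DP-SGD only if a coin of probability $p$ comes up, the test fails, or the audit halts. By the estimates in Steps 1 and 4 above, this has probability at most $(N+T)p+N^2e^{-\kappa/40}+\beta\le\gamma$. \qed

\section{Tightness Proofs}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

Partition $\mathbb R^d$ into $T$ regions, and let the server use an interior point of region $t$ in round $t$. A record is a table of $T$ vectors of norm at most $1$. Its loss is linear on region $t$, with the $t$-th vector as gradient. One gradient computation then reads one table entry.

\medskip\noindent{\bf Hard instance:} Put $M=\lfloor1/(64\alpha^2)\rfloor$ and $d_0=\lfloor d/M\rfloor$. Then $M\ge1/(128\alpha^2)$ and $d_0\ge32\alpha^2d$, and $d_0$ is large when $c$ is small. Take $M$ disjoint blocks of $d_0$ coordinates and $M$ disjoint clusters of $\lfloor N/M\rfloor$ records. All records in cluster $a$ have the same $t$-th entry $v_{a,t}$. This vector is supported on block $a$, where its coordinates are independent and uniform in $\{\pm d_0^{-1/2}\}$. The $v_{a,t}$ are independent, and all remaining records are zero.

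A coordinate in which $\hat g_t$ has the wrong sign contributes at least $1/(4M^2d_0)$ to the squared error. So the expected fraction of wrong signs among the $Md_0$ coordinates is at most $4M\alpha^2\le1/16$. Let $E_{a,t}$ be the event that at most a quarter of the signs of $\hat g_t$ in block $a$ are wrong. Put $j=\lfloor4K/(MT)\rfloor$.

Apply Markov's inequality to the errors and to the reads, for a uniformly random pair $(a,t)$. It follows that for some $(a,t)$, with probability at least $1/2$, the event $E_{a,t}$ occurs and at most $j$ of the $t$-th entries of cluster $a$ are read. There are at most $(N+1)^j$ possibilities for the set of records so read. Hence there is a fixed set $J$ with $|J|\le j$ such that, with probability at least $(N+1)^{-(j+1)}$, the set read is $J$ and $E_{a,t}$ occurs.

\medskip\noindent{\bf Two nearby instances:} For part (a), put $R=1$ and $E=E_{a,t}$. Form $D_1$ by zeroing the $t$-th entries of cluster $a$ outside $J$. Form $D_0$ by zeroing those in $J$ as well. For part (b), put $R=T$ and $E=\bigcap_tE_{a,t}$, and make the same changes in every round. In that case the rounds are independent and identically distributed, so the same $a$ and $J$ work in each of them.

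A run that reads no changed entry behaves as before. Therefore
\[
\Pr_{D_1}[E]\ge(N+1)^{-R(j+1)}.
\]
On $D_0$ the output is independent of the erased vectors, so Hoeffding's inequality gives $\Pr_{D_0}[E]\le e^{-Rd_0/8}$.

For every value of the vectors, $D_0$ and $D_1$ are within $2j$ insertions and deletions of each other. Group privacy, averaged over the vectors by concavity, gives $\Phi^{-1}(\Pr_{D_1}[E])\le\Phi^{-1}(\Pr_{D_0}[E])+2j\mu$. By (F1),
\[
\frac{\sqrt{Rd_0}}3\le\frac{\sqrt{Rd_0}}2-1\le\sqrt{2R(j+1)\ln(N+1)}+2j\mu .
\]
Thus $j+1\ge d_0/(72\ln(N+1))$ or $j\ge\sqrt{Rd_0}/(12\mu)$. Under the hypothesis $c\,\alpha\mu\sqrt d\ge\sqrt R\ln N$ with $c$ small, the first alternative implies the second. Hence
\[
K\ge\frac{MTj}4=\Omega\Big(\frac{T\sqrt{Rd}}{\alpha\mu}\Big),
\]
which proves both parts. \qed

\subsection{Proof of Corollary \ref{cor:epochs}}

The lower bounds follow by dividing those of Theorem \ref{thm:lower} by $N$. Full-batch training is memoryless, $\alpha$-accurate and $\mu$-GDP, and uses $T$ epochs.

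For the remaining upper bound, put $b=\lfloor\sqrt T/(C\ln N)\rfloor$ for a large constant $C$. If $b=0$, full-batch training already suffices. Otherwise let $k=\lceil T/b\rceil=O(\sqrt T\ln N)$ and $T'=kb\le2T$. Run Algorithm \ref{alg} for $T'$ rounds with the pair test, $\eta=1/20$, $\gamma=\alpha^2/16$ and $\sigma=3k/(\mu\sqrt{T'})$. Here $L=O(\ln N)$, so (\ref{eq:k}) holds and the run is $\mu$-GDP.

Output the projection of $bU_t/N$ onto the unit ball, or $0$ after halting. For plain DP-SGD, the Gaussian noise contributes $9dT'/(\mu N)^2\le\alpha^2/4$ to the mean squared error. Sampling contributes at most $b/N\le\alpha\mu/(9\sqrt d)\le\alpha^2/2$. Failure of the coupling adds at most $4\gamma=\alpha^2/4$. The algorithm is therefore $\alpha$-accurate. \qed

\end{document}
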